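# Minimax rates for the nonlinear part of the partially linear support vector machine in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the error bound of Xia, Hou and Lv for the partially linear support vector machine, the sparsity $s$ of the linear part also slows down the nonlinear part. We show that no estimator avoids this, and we determine the minimax rate for the nonlinear part. We assume $p\ge s^3$ bounded, well-conditioned covariates, a regular kernel whose space contains the constants, and a Bernstein condition of any exponent $\zeta\ge2$ that is relaxed to linear growth for large deviations. For $\zeta=2$, let $\nu_n$ be the usual kernel rate. If the linear covariates are uniform on a cube and independent of the nonlinear one, the minimax rate is $\nu_n+\sqrt{s\log p/n}$, although least squares pays nothing for the linear part under this design. Over all admissible designs the rate is $\nu_n+\sqrt{s\log p/n}+s^{3/2}\log p/n$. Both rates are truncated at one and are attained by a best-subset estimator.

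## 1 Introduction

A support vector machine (SVM) fits a classifier by minimizing the hinge loss $\phi_h(u)=(1-u)_+$. Let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)\sim P$, where $Y\in\{-1,1\}$ and $X=(Z,T)$ with $Z\in\mathbb R^p$. Write
$$\mathcal R(f)=\mathbb E\phi_h(Yf(X)),\qquad \mathcal R_n(f)=\frac1n\sum_{i=1}^n\phi_h(Y_if(X_i)).$$
The partially linear SVM uses the class $\mathcal F=\{\beta'Z+g(T):\beta\in\mathbb R^p,\ g\in\mathcal H_K\}$, where $\mathcal H_K$ is a reproducing kernel Hilbert space. Its target is the minimizer $f^*=\beta^{*\prime}Z+g^*(T)$ of $\mathcal R$ over $\mathcal F$, and $\beta^*$ is assumed to be $s$-sparse.

Put $\omega_n=\sqrt{s\log p/n}$. Under a Bernstein condition with exponent $\zeta$, Xia, Hou and Lv (2020) bound the errors for both $\beta^*$ and $g^*$ by $(\nu_n+\omega_n)^{1/(\zeta-1)}$, where $\nu_n$ is the critical radius of the kernel. They point out that each component's bound contains the complexity of the other, and they ask for lower bounds under margin information. This paper treats the nonlinear component.

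For least squares, the interaction between the two components has been studied by Müller and van de Geer (2015) and Yu, Levine and Cheng (2019). It disappears when $Z$ is centered and independent of $T$, since the nonlinear target can then be estimated by regressing $Y$ on $T$ alone. For the sparse linear SVM, Peng, Wang and Wu (2016) and Dedieu (2019) give upper bounds for the whole coefficient vector. These results leave open whether a component of low complexity, such as $g^*$ or just an intercept, can be estimated faster.

We find two obstructions.

* Even under independence, $g^*$ can depend on the Euclidean norm of a sparse vector that is too weak to detect. This costs $\omega_n^{1/(\zeta-1)}$. The closest earlier result we know is the rate for estimating the norm of a sparse Gaussian mean (Collier, Comminges and Tsybakov, 2017).
* A bounded design can amplify this error by the factor $1+s\sqrt{\log p/n}$. The condition $s^2\log p\lesssim n$ is familiar as a sufficient condition for quantile regression with bounded covariates (Belloni and Chernozhukov, 2011). Here it marks a change in the minimax rate.

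A matching upper bound shows that these obstructions and the kernel complexity account for the entire error. Section 2 states the conditions and results, Section 3 contains the proofs, and Section 4 discusses what remains open.

**Notations.** The norm $\|\cdot\|_2$ is Euclidean for vectors and is the $L_2$ norm for functions and random variables. The number of nonzero entries of $\beta$ is $\|\beta\|_0$. Positive constants $c,C$ may depend on $\zeta$, the kernel, the law of $T$ and the constants in the assumptions, but not on $n,p,s$. We write $a\simeq b$ if $cb\le a\le Cb$. Throughout, $p\ge s\ge3$.

## 2 Conditions and Main Theorems

Fix the law of $T$ and a Mercer kernel with $\sup_tK(t,t)\le1$, so that $\|g\|_\infty\le\|g\|_K$. Let $\mu_1\ge\mu_2\ge\cdots\ge0$ be its eigenvalues, with $\mu_1>0$, and let $\phi_\ell$ be the orthonormal eigenfunctions. Set
$$\mathcal Q_n(r)=n^{-1/2}\Big(\sum_\ell\min\{r^2,\mu_\ell\}\Big)^{1/2}\le n^{-1/2}.$$
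For $\zeta\ge2$, let $\rho_n>0$ solve $\rho_n^\zeta=\mathcal Q_n(\rho_n)$. When $\zeta=2$, we have $\rho_n\simeq\nu_n$. Our two rates are
$$\delta_n=\rho_n+\omega_n^{1/(\zeta-1)},\qquad \delta_n^+=\delta_n+\sqrt s\,\omega_n^{\zeta/(\zeta-1)} .$$

**Assumption A.** $\|Z\|_\infty\le C_0$, and the eigenvalues of $\mathbb E ZZ'$ are at most $\Lambda_{\max}$.

Xia, Hou and Lv next require $\mathcal R(f)-\mathcal R(f^*)\ge C_1\|f-f^*\|_2^\zeta$ on all of $\mathcal F$. This needs a repair, because the left side is at most $\|f-f^*\|_2$ and $\mathcal F$ is a linear space. The same difficulty with global Bernstein conditions is noted by Chinot, Lecué and Lerasle (2020). We keep the exponent $\zeta$ for small deviations and ask for linear growth for large ones. Let $\psi(x)=\min\{|x|^\zeta,|x|\}$.

**Assumption B.** $\mathcal R(f)-\mathcal R(f^*)\ge C_1\mathbb E\psi(f-f^*)$ for all $f\in\mathcal F$.

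By Jensen's inequality, this implies the original inequality whenever $\|f-f^*\|_\infty\le1$. For $\zeta=2$, the same function $\psi$ is used in quantile regression by Madrid Padilla and Chatterjee (2022).

**Assumption C.** $\|\beta'Z+g(T)\|_2^2\ge\Lambda_{\min}\|\beta\|_2^2$ for all $\beta\in\mathbb R^p$ and $g\in\mathcal H_K$.

Assumptions A and C are those of Xia, Hou and Lv, with C written without projections. Together they give
$$\|\beta\|_2+\|g\|_2\le C\|\beta'Z+g(T)\|_2. \tag{2.1}$$

Let $\mathcal P$ be the set of laws satisfying A–C with $\|\beta^*\|_0\le s$, $\|\beta^*\|_2\le2$ and $\|g^*\|_K\le1$. Let $\mathcal P_{\rm unif}\subset\mathcal P$ consist of those laws under which $Z$ is uniform on $[-2,2]^p$ and independent of $T$. For the lower bounds we take $C_0,\Lambda_{\max}\ge3$, $\Lambda_{\min}\le10^{-3}$, and $C_1$ below a positive constant depending only on $\zeta$. We say that $a_n$ is a *lower bound over* $\mathcal P'$ if
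$$\inf_{\hat g}\sup_{P\in\mathcal P'}P^n\big(\|\hat g-g^*\|_2\ge c\min\{1,a_n\}\big)\ge\tfrac14 ,$$
where the infimum runs over all estimators.

**Assumption D.** The space $\mathcal H_K$ contains the constants, and $\sum_{\ell>m}\mu_\ell\le Cm\mu_{m+1}$ for all $m\ge1$. If $\zeta>2$, the eigenfunctions with $\mu_\ell>0$ are also uniformly bounded.

This holds, for example, for $K\equiv1$ and for periodic Sobolev kernels with uniform $T$.

**Theorem 1.** *Suppose that $p\ge s^3$ and Assumption D holds.*

*(i) The rate $\delta_n$ is a lower bound over $\mathcal P_{\rm unif}$.*

*(ii) Let $\zeta=2$ and $0<\tau\le1$. Restrict $\mathcal P_{\rm unif}$ to laws for which $P(Y=1\mid Z=z,T=t)$ is $\tau$-Hölder in $z$, in the Euclidean norm, with a sufficiently large fixed constant. Then $\rho_n+\omega_n^{1+\tau}$ is a lower bound. For $\tau=1$, the class probabilities can be taken infinitely differentiable in $z$, with derivative bounds free of $n,p,s$.*

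Theorem 1 does not hinge on our choice of repair. By (3.1) below, applied given $T$, every law in $\mathcal P_{\rm unif}$ also satisfies $\mathcal R(f)-\mathcal R(f^*)\ge c\|f-f^*\|_2^\zeta$ on the whole neighborhood $\|\beta-\beta^*\|_2\le1$, $\|g-g^*\|_K\le1$.

**Theorem 2.** *Suppose that $p\ge s^3$. There is a law of $(Z,T)$, depending on $n,p,s,\zeta$, such that*
$$\omega_n^{1/(\zeta-1)}\Big(1+s\sqrt{\log p/n}\Big)$$
*is a lower bound over the members of $\mathcal P$ with this marginal.*

In both theorems the estimator may therefore know the design distribution. For the upper bound, let $(\tilde\beta,\tilde g)$ minimize $\mathcal R_n$ subject to $\|\beta\|_0\le s$, $\|\beta\|_2\le2$ and $\|g\|_K\le1$.

**Theorem 3.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, under any $P\in\mathcal P$, with probability at least $1-\varepsilon$,*
$$\|\tilde\beta-\beta^*\|_2+\|\tilde g-g^*\|_2\le C_\varepsilon\min\{1,\delta_n^+\}.$$
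*If also $\mathbb E(\beta'Z)^4\le C\|\beta\|_2^4$ for all $\beta$, as in $\mathcal P_{\rm unif}$, then $\delta_n^+$ can be replaced by $\delta_n$.*

Thus, under Assumption D and $p\ge s^3$, the minimax rate in probability for $g^*$ is $\min\{1,\delta_n\}$ over $\mathcal P_{\rm unif}$ and $\min\{1,\delta_n^+\}$ over $\mathcal P$. In both classes, $g^*$ alone is as hard to estimate as the pair $(\beta^*,g^*)$.

We specialize to two families of kernels. For a kernel of rank $m$, we have $\mathcal Q_n(r)\le r\sqrt{m/n}$, so $\rho_n$ is dominated by the sparse term.

**Corollary 1.** *Let $p\ge s^3$ and $\zeta=2$, and let the kernel have fixed finite rank. The minimax rate for $g^*$ over $\mathcal P$ is*
$$\min\Big\{1,\ \sqrt{\frac{s\log p}{n}}+\frac{s^{3/2}\log p}{n}\Big\}.$$
*Uniformly consistent estimation is possible if and only if $s=o((n/\log p)^{2/3})$.*

For $K\equiv1$, this is the minimax rate for a single number, the intercept of a sparse linear SVM.

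For polynomial eigenvalue decay $\mu_\ell\simeq\ell^{-2\alpha}$, we have $\mathcal Q_n(r)\simeq r^{1-1/(2\alpha)}/\sqrt n$ when $r\le1$.

**Corollary 2.** *Let $p\ge s^3$, let Assumption D hold, and let $\mu_\ell\simeq\ell^{-2\alpha}$ with $\alpha>1/2$. The minimax rate for $g^*$ over $\mathcal P$ is*
$$\min\Big\{1,\ n^{-\frac{\alpha}{2\alpha(\zeta-1)+1}}+\Big(\frac{s\log p}{n}\Big)^{\frac1{2(\zeta-1)}}\Big(1+s\sqrt{\frac{\log p}{n}}\Big)\Big\}.$$
*Over $\mathcal P_{\rm unif}$ the last factor is absent. In either class, the purely nonparametric rate is attainable if and only if $s\log p=O(n^{1/(2\alpha(\zeta-1)+1)})$.*

The corresponding kernel term of Xia, Hou and Lv is $n^{-\alpha/((2\alpha+1)(\zeta-1))}$. It is sharp for $\zeta=2$. For $\zeta>2$ it improves polynomially, through the standard localization that defines $\rho_n$. Their sparse term is sharp for the uniform design. Over $\mathcal P$, it is unattainable in the range $\sqrt{n/\log p}\ll s\ll n/\log p$.

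## 3 Proofs

The lower bounds use sparse mixtures in the manner of Baraud (2002), together with Assouad's lemma. The upper bound combines local Rademacher complexities with Maurey's empirical method, which Rudelson and Vershynin (2008) used for bounded designs.

We first record some elementary facts. The function $\psi$ is $\zeta$-Lipschitz and increasing in $|x|$, and $\psi(2x)\le2^\zeta\psi(x)$.

Let $U$ be an affine function of independent random signs, or of independent uniform variables on $[-2,2]$. Then $\mathbb EU^4\le3\|U\|_2^4$ and $\mathbb E|U|\ge\|U\|_2/\sqrt3$. By Khintchine's inequality, each fixed $L_j$ norm of $U$ is comparable to $\|U\|_2$. The Paley–Zygmund inequality gives $\mathbb P(|U|\ge\|U\|_2/2)\ge3/16$. Hence, for every event $E$ of probability at least $15/16$,
$$\mathbb E[\psi(U)1_E]\simeq\mathbb E\psi(U)\simeq\psi(\|U\|_2). \tag{3.1}$$

### 3.1 Proof for Theorem 1

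Take $\tau=0$ for part (i). Write $x=Z_1$ and $\eta=P(Y=1\mid X)$. The conditional risk $\eta(1-f)_++(1-\eta)(1+f)_+$ has the subgradient
$$D_\eta(f)=-\eta1\{f<1\}+(1-\eta)1\{f>-1\}.$$

**The baseline.** Define
$$q(y)=\tfrac14|y|^{\zeta-2}\big(2+\operatorname{sgn}(y)|y|^\tau\big),\qquad 
G(y)=\int_0^yq=\frac{\operatorname{sgn}(y)|y|^{\zeta-1}}{2(\zeta-1)}+\frac{|y|^{\zeta-1+\tau}}{4(\zeta-1+\tau)}.$$
Fix a nonzero even smooth function $\chi:\mathbb R\to[0,1]$ supported in $[-1/2,1/2]$, and a small absolute constant $y_0\le1/8$.

Choose $\bar\eta:[-2,2]\to[0,1]$, smooth away from $\pm1$, such that
$$\bar\eta(1-y)=1-\bar\eta(-1-y)=q(y)\qquad(|y|\le y_0).$$
Outside the $2y_0$-neighborhoods of $\pm1$, let $\bar\eta$ equal $0$, $1/2$ and $1$ on the left, middle and right intervals. Then $D_{\bar\eta}(x)$ vanishes outside these neighborhoods.

Adding $(a_0+a_1x)\chi(x)$ to a class probability changes $D$ by $-2(a_0+a_1x)\chi(x)$ wherever $|f|<1$. So, for suitable $a_0,a_1=O(y_0)$, the function $\eta_0=\bar\eta+(a_0+a_1x)\chi$ satisfies
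$$\mathbb ED_{\eta_0}(x)=\mathbb E[xD_{\eta_0}(x)]=0. \tag{3.2}$$
For small $y_0$, we have $\eta_0\in[3/8,5/8]$ on $[-1/2,1/2]$. Let $P_0$ be the law with the uniform design and class probability $\eta_0(x)$.

**Lemma 1.** *Under the uniform design, suppose that $\eta=\eta_0(x)$ whenever $|x|\ge1/2$. Let $f=\beta'Z+g(T)$ satisfy $\|\beta-(1,0,\dots,0)'\|_2+\|g\|_\infty\le y_0/100$. Then, with $c$ depending only on $\zeta$,*
$$\mathcal R(f+h)-\mathcal R(f)-\mathbb E[D_\eta(f)h]\ge c\,\mathbb E\psi(h)\qquad\text{for all }h\in\mathcal F.$$

Assumptions A and C hold for the uniform design. By (3.2) and Lemma 1, $P_0\in\mathcal P_{\rm unif}$, with $f^*=x$ and $g^*=0$.

**The sparse alternatives.** Let $k=s-1$. For a $k$-subset $S$ of $\{2,\dots,p\}$, put $V=V_S=k^{-1/2}\sum_{j\in S}Z_j$. For small $a>0$, define $P_S$ by
$$\eta_S=\eta_0(x)+a\chi(x)\tanh V.$$
The label depends on $X$ only through $(x,V)$. By Jensen's inequality, replacing $f$ with $\mathbb E[f\mid x,V]$ does not increase the risk. By exchangeability, it therefore suffices to minimize over
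$$f_\theta=\theta_0+(1+\theta_1)x+\theta_2V,\qquad\theta\in\mathbb R^3.$$

The difference between the risks under $P_S$ and $P_0$ is $Ca$-Lipschitz in $\theta$. By Lemma 1 and (3.1), under $P_S$,
$$\mathcal R(f_\theta)-\mathcal R(f_0)\ge c\psi(\|\theta\|_2)-Ca\|\theta\|_2.$$
For small $a$ there is thus a minimizer $\theta$, the same for all $S$, with $N:=\|\theta\|_2\le Ca^{1/(\zeta-1)}$.

Since $f_\theta$ has a continuous distribution, the risk has derivative $\mathbb E[D_{\eta_S}(f_\theta)h]$ in each direction $h\in\mathcal F$, and this derivative vanishes. Lemma 1 gives Assumption B. Hence $P_S\in\mathcal P_{\rm unif}$ for small $a$, with $g^*\equiv\theta_0$.

We now bound $|\theta_0|$ from below. The function $f_\theta$ equals $\pm1$ at $x=\pm1-y_\pm$, where
$$y_\pm=(\theta_0+\theta_2V\pm\theta_1)/(1+\theta_1).$$
On the event $|\theta_2V|\le y_0/4$, we have $|y_\pm|\le y_0$, and $|f_\theta|<1$ on the support of $\chi$. On this event, (3.2) gives
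$$\mathbb E[D_{\eta_S}(f_\theta)\mid V]=\tfrac14\{G(y_+)+G(y_-)\}-2a\,\mathbb E\chi(x)\,\tanh V.$$
The complementary event has probability $O(N^j)$ for every fixed $j$, and both sides of this display have bounded moments. Stationarity in the directions $1$ and $V$ therefore yields
$$\mathbb E[G(y_+)+G(y_-)]=O(N^{\zeta+1}), \tag{3.3}$$
$$\mathbb E[V\{G(y_+)+G(y_-)\}]=8a\,\mathbb E\chi(x)\,\mathbb E[V\tanh V]+O(N^{\zeta+1}). \tag{3.4}$$
By Paley–Zygmund, $\mathbb E[V\tanh V]\ge c$. So (3.4) implies $a\le CN^{\zeta-1}$.

In (3.3), the even part of $G$ contributes at least $cN^{\zeta-1+\tau}$, because $\mathbb Ey_+^2+\mathbb Ey_-^2\simeq N^2$. The odd part would contribute zero if $\theta_0$ were zero, because $y_-$ would then have the law of $-y_+$. By the mean value theorem, its contribution is at most $C|\theta_0|N^{\zeta-2}$ in absolute value. For small $a$, it follows that
$$|\theta_0|\ge cN^{1+\tau}\ge c\,a^{(1+\tau)/(\zeta-1)}. \tag{3.5}$$

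The next lemma shows that this shift cannot be detected.

**Lemma 2.** *Let $p\ge s^3$ and $1\le k\le s$. Under $P_0$, let an observation be a function of independent variables $\xi$ and $\Omega$, where $\xi$ has at least $p/2$ i.i.d. symmetric coordinates. For each $k$-subset $S$ of these coordinates, let $P_S$ be obtained by reweighting $(\xi,\Omega)$ with a density*
$$1+aU(\Omega)\varphi(V_S),\qquad V_S=k^{-1/2}\textstyle\sum_{j\in S}\xi_j,$$
*where $\mathbb EU^2\le5$, $\varphi$ is odd and $|\varphi|\le1$. If $a^2\le k\log p/(300n)$, then some mixture of the $P_S^n$ is within total variation $1/4$ of $P_0^n$.*

Consequently, if the target under every $P_S$ is at distance at least $2d$ from the target under $P_0$, every estimator errs by at least $d$ with probability at least $3/8$ under one of these laws.

Apply the lemma with $\xi=(Z_2,\dots,Z_p)$, $\varphi=\tanh$ and
$$U=\chi(x)\Big(\frac{1\{Y=1\}}{\eta_0(x)}-\frac{1\{Y=-1\}}{1-\eta_0(x)}\Big).$$
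Here $\mathbb EU^2\le64/15$. Taking $a=c\min\{1,\omega_n\}$ in (3.5) proves the lower bound $\omega_n^{(1+\tau)/(\zeta-1)}$.

**The kernel alternatives.** Let $m=\#\{\ell:\mu_\ell\ge\rho_n^2\}$. If $m=0$, then $n$ is bounded and the preceding bound is already a constant. Otherwise, Assumption D gives $n\rho_n^{2\zeta-2}\le Cm$.

For $\sigma\in\{-1,1\}^m$ and a small constant $c_1$, let
$$g_\sigma=c_1\rho_nm^{-1/2}\sum_{\ell\le m}\sigma_\ell\phi_\ell,\qquad\text{so that }\|g_\sigma\|_\infty\le\|g_\sigma\|_K\le c_1.$$
Define $\eta_\sigma=\eta_0(x)+\{A_0(g_\sigma(T))+A_1(g_\sigma(T))x\}\chi(x)$, where
$$A_0(y)=\frac{G(y)}{4\mathbb E\chi(x)},\qquad A_1(y)=-\frac{\int_0^yvq(v)\,dv}{4\mathbb E[x^2\chi(x)]}.$$
Direct integration shows that, given $T$, the variable $D_{\eta_\sigma}(x+g_\sigma(T))$ is orthogonal to $1$ and $x$. By Lemma 1, the resulting law belongs to $\mathcal P_{\rm unif}$ and has $g^*=g_\sigma$.

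We have $|A_i'(y)|\le C|y|^{\zeta-2}$ for $|y|\le1$, and $\eta_\sigma\in[1/4,3/4]$ on the support of $\chi$. If $\sigma'$ differs from $\sigma$ only in coordinate $\ell$, the Kullback–Leibler divergence between the two samples is at most
$$Cn\,\frac{c_1^2\rho_n^2}{m}\,\mathbb E\big[(|g_\sigma|+|g_{\sigma'}|)^{2\zeta-4}\phi_\ell^2\big].$$
Average over $\sigma$, using Khintchine's inequality and the bounded eigenfunctions when $\zeta>2$. The average is at most $Cn(c_1\rho_n)^{2\zeta-2}/m$, which is at most $1/8$ for small $c_1$.

By Pinsker's inequality and Assouad's argument, any estimator of a uniformly drawn $\sigma$ makes at least $3m/8$ errors in expectation. It therefore makes at least $m/8$ errors with probability at least $2/7$. Projecting $\hat g$ onto the nearest $g_\sigma$ proves the lower bound $\rho_n$.

The larger of the two lower bounds is at least half their sum. Finally, for $\zeta=2$ and $\tau>0$, the function $\eta_0$ is $\tau$-Hölder, and it is smooth if $\tau=1$. Since $V$ is a linear form with a unit coefficient vector, all the alternatives have the regularity claimed in (ii). $\square$

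### 3.2 Proof for Theorem 2

We construct a direction in which the covariate is usually small but occasionally of order $\sqrt s$. The rare large values secure Assumption C, yet they resist a shift of the target only weakly.

**Parameters.** Let $k=\lfloor s/3\rfloor$ and $\Theta(v)=v^{1/(\zeta-1)}(1+\sqrt s\,v)$. Let $v$ be the largest number in $(0,\omega_n]$ with $\Theta(v)\le1$. Put
$$\epsilon=c_1v,\qquad \gamma=c_2\epsilon^{1/(\zeta-1)},\qquad \kappa=\frac1{1+16\epsilon\sqrt k},\qquad \pi=\frac{16\epsilon\kappa}{\sqrt k},\qquad t_1=\frac\gamma\kappa .$$
Here $c_1\le1/100$ is a small absolute constant. The constant $c_2\le1/30$ depends only on $\zeta$, and is chosen so that
$$\big\|\{\gamma(1+3|V|)\}^{\zeta-1}\big\|_2\le\epsilon/4 \tag{3.6}$$
for every normalized sum $V$ of random signs. Then $\pi k=1-\kappa$ and $c\min\{1,\Theta(\omega_n)\}\le t_1\le1$.

Let $F$ be the distribution with mass $8\epsilon$ at $0$, mass $7\epsilon$ at $1$, and density $(1-15\epsilon)(\zeta-1)|y|^{\zeta-2}/2$ on $[-1,1]$. The right derivative of $L(x)=\int|y-x|\,dF(y)$ satisfies
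$$\big|L'(x)-\epsilon+16\epsilon1\{x<0\}\big|\le|x|^{\zeta-1}. \tag{3.7}$$
A subinterval of $[-1,1]$ of length $l$ has $F$-mass at least $cl^{\zeta-1}$. Integrating $L'$ gives
$$L(x+z)-L(x)-L'(x)z\ge c\psi(z)\qquad(|x|\le1/2,\ z\in\mathbb R). \tag{3.8}$$

**The distributions.** Split $Z$ into blocks of sizes $k,k,p-2k$, and let $u=k^{-1/2}(1,\dots,1)'\in\mathbb R^k$. We use the following independent variables: a random sign $\sigma$, a vector $\xi$ of $p-2k$ random signs, and the projections $W_1,W_2$ onto $u^\perp$ of two vectors of $k$ random signs.

Let $w=1/100$. Independently of $T$, draw $(Z,Y)$ from one of four types.

1. With probability $1-2w-w\pi$, let $Z=\sigma(u+W_1,W_2,0)$, and let $Y=\sigma$ with conditional probability $2/3$.
2. With probability $w$, draw $y\sim F$ and a random sign $Y$, and let $Z=Y((1-\sigma y)u,\ \sigma\kappa u,\ \sigma\xi)$.
3. With probability $w\pi$, draw $y$ uniformly from $\{0,t_1\sqrt k\}$ and a random sign $Y$, and let $Z=Y((1-\sigma y)u,\ \sigma\sqrt k\,u,\ 0)$.
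4. With probability $w$, let $Z=(0,0,\xi)$. Under $P_0$, the label is a random sign. Under $P_S$, it has conditional mean $aV1\{|V|\le2\}$, where $V=k^{-1/2}\sum_{j\in S}\xi_j$ and $|S|=k$.

We will choose $a$ so that $g^*=0$ and $\beta^*=(u,t^*u,b^*)$, where
$$(t^*,b^*)=(0,0)\ \text{ under }P_0,\qquad (t^*,b^*)=(t_1,\,3\gamma k^{-1/2}1_S)\ \text{ under }P_S.$$
These vectors $\beta^*$ are $s$-sparse and have norm at most $2$. A change of coordinates will then transfer the shift in $t^*$ to $g^*$.

**Assumption B on a subfamily.** Consider first $\bar f=(u,tu,b)'Z$. Averaging over $\sigma$ gives
$$\mathcal R(\bar f)=\text{const}+\frac w2\Big\{\mathbb EL(\kappa t+b'\xi)+8\epsilon\kappa(|t|+|t-t_1|)\Big\}+w\,\mathbb E[\phi_h(Yb'\xi)\mid\text{type 4}]. \tag{3.9}$$
Let $x^*=\kappa t^*+b^{*\prime}\xi$. Under $P_0$, we have $x^*=0$ and $L'(x^*)=\epsilon$.

Under $P_S$, we have $x^*=\gamma(1+3V)$. Symmetry and Paley–Zygmund give $3/32\le\mathbb P(x^*<0)\le1/2$. By (3.6) and (3.7), it follows that $-8\epsilon\le\mathbb EL'(x^*)\le-\epsilon/4$.

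In both cases, checking each side of $t^*$ shows that
$$\kappa(t-t^*)\mathbb EL'(x^*)+8\epsilon\kappa(|t|+|t-t_1|-t_1)\ge\tfrac14\epsilon\kappa|t-t^*|. \tag{3.10}$$

We next make the corresponding subgradient in $b$ vanish. Under $P_0$ it vanishes by symmetry. Under $P_S$ it equals $w\,\mathbb E[(\Gamma(V)-aV1\{|V|\le2\})\xi]$, where
$$\Gamma(V)=\tfrac12L'(x^*)+\tfrac12\operatorname{sgn}(V)1\{3\gamma|V|>1\}.$$
Its coordinates are zero outside $S$ and equal on $S$. It therefore vanishes for
$$a=\mathbb E[V\Gamma(V)]\big/\mathbb E[V^21\{|V|\le2\}].$$
The denominator is at least $1-\mathbb EV^4/4\ge1/4$. By (3.6) and (3.7), the numerator is at most $8\epsilon$ in absolute value. So $|a|\le32\epsilon$, and type 4 is well defined.

Put $z=\kappa(t-t^*)+(b-b^*)'\xi$. Since $\mathbb P(|x^*|>1/2)\le40\gamma^2\le1/16$, we can combine (3.1) with (3.8)–(3.10) to obtain
$$\mathcal R(\bar f)-\mathcal R(f^*)\ge c\{\psi(\|z\|_2)+\epsilon\kappa|t-t^*|\}\ge c'\,\mathbb E\psi(\bar f-f^*). \tag{3.11}$$
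For the last inequality, type 1 contributes zero to $\mathbb E\psi(\bar f-f^*)$. Types 2 and 4 contribute at most $C\psi(\|z\|_2)$. Type 3 contributes at most $w\pi\sqrt k|t-t^*|=16w\epsilon\kappa|t-t^*|$.

**Assumption B on all of $\mathcal F$.** Every $f\in\mathcal F$ can be written as $\bar f+h$, where $h=d'Z+g(T)$ and $d=(d_1,d_2,0)$ with $d_2\perp u$. Let $N=\|d\|_2+\mathbb E|g(T)|$.

On type 1, $\bar f=\sigma$, and adding $h$ raises the conditional risk by at least $|h|/3$. Given $T$ and this type, $h$ is an affine function of independent signs with second moment $\|d\|_2^2+g(T)^2$. The expected increase on this type is thus at least $N/8$.

The other types together contribute at most $3wN$ to $\mathbb E|h|$. Indeed, $\mathbb E|1-\sigma y|=1$ on type 2, and $\pi(1+\sqrt k)\le1$ handles type 3. Therefore
$$\mathcal R(f)-\mathcal R(\bar f)\ge(0.97/8-0.03)N\ge0.09N,\qquad \mathbb E|h|\le2N.$$
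Since $\psi$ is $\zeta$-Lipschitz, these bounds and (3.11) prove Assumption B. They also identify the targets as claimed.

**Assumptions A and C.** We have $\mathbb EZ=0$ and $\|Z\|_\infty\le3$, and the second block is bounded by $2$. The variable $(0,tu,b)'Z$ vanishes on type 1 and has second moment
$$w\{(\kappa^2+1-\kappa)t^2+2\|b\|_2^2\},\qquad\text{where }\tfrac34\le\kappa^2+1-\kappa\le1.$$
For $d$ as above, type 1 contributes between $0.97\|d\|_2^2$ and $\|d\|_2^2$ to $\mathbb E(d'Z)^2$. The other types contribute at most $4w\|d\|_2^2$. By the triangle inequality, the eigenvalues of $\mathbb EZZ'$ lie in $[10^{-3},2]$.

**Transfer to $g^*$.** Let $g_1=\sqrt{\mu_1}\phi_1$, so that $\|g_1\|_K=1$. Replace $Z$ by $\tilde Z=Z+g_1(T)(0,u,0)$. With $t=\beta'(0,u,0)$,
$$\beta'\tilde Z+g(T)=\beta'Z+(g+tg_1)(T).$$
So the class of predictors, the vector $\beta^*$ and Assumption B are unchanged, while now $g^*=-t^*g_1$. Since $Z$ is centered and independent of $T$, Assumptions A and C hold for $\tilde Z$ with $C_0=\Lambda_{\max}=3$ and $\Lambda_{\min}=10^{-3}$.

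The law of $(\tilde Z,T)$ is the same under all hypotheses. The nonlinear targets under $P_0$ and $P_S$ are at distance $t_1\sqrt{\mu_1}$. Apply Lemma 2 with $U=2Y1\{\text{type 4}\}$ and $\varphi(V)=V1\{|V|\le2\}/2$. Its condition on $a$ holds for small $c_1$, because $|a|\le32c_1\omega_n$ and $k\ge s/5$. $\square$

### 3.3 Proof for Theorem 3

The constraints bound both errors by constants. We may therefore assume that $\delta_n^+$ is smaller than a constant depending on $\varepsilon$. Then $\omega_n$ is small and $\sqrt s\,\omega_n^2\le1$, so $l:=\log(2s)\le C\log(1/\omega_n)$.

Let $r=M\delta_n^\zeta$, where $M\ge1$ will be chosen large. Since $\rho_n^\zeta\le n^{-1/2}\le\omega_n$, we have $r\le2^\zeta M\omega_n$, and we may assume $r\le1$. Define
$$\mathcal G_r=\{h=\Delta'Z+g(T):\ \|\Delta\|_0\le2s,\ \|\Delta\|_2\le4,\ \|g\|_K\le2,\ \mathbb E\psi(h)\le r\},$$
and let $\mathcal D_r$ be the set of vectors $\Delta$ that occur. This set can extend far beyond radius $r^{1/\zeta}$. The key point is that it has little entropy at those larger scales.

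**Lemma 3.** *Every $h\in\mathcal G_r$ satisfies*
$$\|\Delta\|_2+\|g\|_2\le C(r^{1/\zeta}+\sqrt s\,r). \tag{3.12}$$
*There is a constant $C_2$ such that, for every $t\ge C_2r^{1/\zeta}$, the set $\mathcal D_r$ contains a Euclidean $t$-net of itself with log-cardinality at most $Cs\,l\,(r/t)^2\log p$.*

Let
$$\mathbf Z=\sup_{h\in\mathcal G_r}|(\mathcal R_n-\mathcal R)(f^*+h)-(\mathcal R_n-\mathcal R)(f^*)|.$$
Symmetrization and contraction give $\mathbb E\mathbf Z\le4\mathbb E\sup_{\mathcal G_r}|n^{-1}\sum_i\sigma_ih(X_i)|$, where the $\sigma_i$ are independent signs. We bound the two components of $h$ separately.

**The linear component.** Put $\Xi=n^{-1}\sum_i\sigma_iZ_i$. Take nets at the scales $t_j=2^jC_2r^{1/\zeta}$, $j\ge0$. By (3.12), the net is $\{0\}$ after at most $Cl$ scales.

Link each point of the $j$th net to a nearest point of the next net. There are at most $e^{H_j}$ links, where $H_j/n\le Cl\omega_n^2r^2/t_j^2$. Each link is $4s$-sparse and has length at most $2t_j$. By Assumption A and Bernstein's maximal inequality, the expected maximum of their inner products with $\Xi$ is at most
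$$C\big(t_j\sqrt{H_j/n}+\sqrt s\,t_jH_j/n\big).$$
The remainder below scale $t_0$ contributes at most $2\sqrt s\,t_0\,\mathbb E\|\Xi\|_\infty\le C\omega_nt_0$. Summing, and using the symmetry of $\mathcal D_r$, we get
$$\mathbb E\sup_{\mathcal D_r}|\Delta'\Xi|\le C\big(\omega_nr^{1/\zeta}+\omega_nl^{3/2}r+\sqrt s\,\omega_n^2\,l\,r^{2-1/\zeta}\big). \tag{3.13}$$

**The kernel component.** Theorem 6.5 of Bartlett, Bousquet and Mendelson (2005) bounds the Rademacher complexity of $\{g:\|g\|_K\le1,\|g\|_2\le x\}$ by $\sqrt2\,\mathcal Q_n(x)$. Since $\mathcal Q_n(x)/x$ is nonincreasing, $\mathcal Q_n(x)\le\min\{\rho_n^{\zeta-1}x,\,n^{-1/2}\}$ for $x\ge\rho_n$. By (3.12), this component contributes at most
$$C\big(\rho_n^{\zeta-1}r^{1/\zeta}+\min\{\rho_n^{\zeta-1}\sqrt s\,r,\ n^{-1/2}\}\big)\le C\delta_n^{\zeta-1}r^{1/\zeta}. \tag{3.14}$$
Here we bounded the minimum by the geometric mean, and used $\sqrt{s/n}\le\omega_n\le\delta_n^{\zeta-1}$.

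**Conclusion.** By (3.13) and (3.14),
$$\mathbb E\mathbf Z/r\le C\big(M^{-1/2}+\sqrt{M\omega_n}\log^{3/2}(1/\omega_n)\big).$$
Choose $M$ large, and then take the threshold for $\delta_n^+$ small. Markov's inequality gives $\mathbf Z<C_1r$ with probability at least $1-\varepsilon$.

Let $h=\tilde\beta'Z+\tilde g(T)-f^*$. If $\mathbb E\psi(h)>r$, there is $\vartheta\in(0,1)$ with $\mathbb E\psi(\vartheta h)=r$, and $\vartheta h\in\mathcal G_r$. Convexity gives $\mathcal R_n(f^*+\vartheta h)\le\mathcal R_n(f^*)$. Assumption B then forces $\mathbf Z\ge C_1r$.

So $h\in\mathcal G_r$ with probability at least $1-\varepsilon$. Since $\sqrt s\,\rho_n^\zeta\le\omega_n\le\delta_n$, inequality (3.12) proves the first assertion.

Under the fourth moment condition, take a large constant $H\ge4$ and let $h\in\mathcal G_r$. On the event $|h|>H$ we have $|h|\le2|\Delta'Z|$. Since $\|\Delta\|_2\le4$,
$$\mathbb E[h^21\{|h|>H\}]\le C\|\Delta\|_2^4/H^2\le\tfrac12\|h\|_2^2.$$
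Together with (3.15) below, this improves (3.12) to $Cr^{1/\zeta}$. No chaining is needed, and only the first terms of (3.13) and (3.14) remain. The same argument, now assuming only that $\delta_n$ is small, proves the second assertion. $\square$

### 3.4 The auxiliary lemmas

**Proof for Lemma 1.** Condition on $(Z_2,\dots,Z_p,T)$ and write $f=Ax+v$. Given $T$, the event $E=\{|v|\le y_0/8\}$ has probability at least $15/16$, by Chebyshev's inequality. On $E$, the points $x_\pm$ at which $f=\pm1$ are within $y_0/4$ of $\pm1$.

The function $h$ is affine in $x$. Let $M=\max\{|h(x_+)|,|h(x_-)|\}$. The slope of $h$ is at most $2M$ in absolute value, and $|h|\le CM$ on $[-2,2]$.

Suppose that $M=|h(x_+)|$. Take the interval of length $y_0\min\{M,1\}/2$ adjacent to $x_+$ on which $1-f$ has the sign of $h(x_+)$. On this interval, $|1-f|\le M/8$ and $|h-h(x_+)|\le M/8$. So adding $h$ crosses the kink of $(1-f)_+$, and the remainder after linearization is $|1-f-h|\ge M/2$.

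The integral of $\eta_0$ over the interval is at least $c\min\{M,1\}^{\zeta-1}$, because $q(y)\ge|y|^{\zeta-2}/4$ for $|y|\le1$. All other remainders are nonnegative, so the conditional remainder is at least $c\psi(M)$.

If $M=|h(x_-)|$, use $(1+f)_+$ and the weight $1-\eta_0$ instead. The total remainder is therefore at least $c\,\mathbb E[\psi(h)1_E]$. Applying (3.1) given $T$ finishes the proof. $\square$

**Proof for Lemma 2.** Take $k$ disjoint groups of $m=\lfloor p/(2k)\rfloor\ge p/(4k)$ coordinates. Form $S$ by choosing one coordinate uniformly from each group. For two independent choices, $J=|S\cap S'|$ is binomial with parameters $k$ and $1/m$.

The Hoeffding decomposition gives numbers $v_d\ge0$ such that
$$0\le\mathbb E\varphi(V_S)\varphi(V_{S'})=\sum_{d\ge1}\binom Jdv_d\le\frac Jk\sum_{d\ge1}\binom kdv_d\le\frac Jk.$$
This is a form of the maximal correlation inequality of Dembo, Kagan and Shepp (2001). The second moment of the likelihood ratio of the mixture is thus at most
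$$\mathbb E(1+5a^2J/k)^n\le\exp\Big\{\frac km\big(e^{5na^2/k}-1\big)\Big\}\le\exp\big\{4p^{-1/3}(p^{1/60}-1)\big\}\le e^{1/5}<\frac54.$$
We used $p^{1/60}-1\le p^{1/3}/20$. By Cauchy–Schwarz, the total variation distance is at most $1/4$. $\square$

**Proof for Lemma 3.** Splitting at $|h|=1$ shows that, for any function $h$ and any $H\ge1$,
$$\mathbb E[h^21\{|h|\le H\}]\le(\mathbb E\psi(h))^{2/\zeta}+H\,\mathbb E\psi(h). \tag{3.15}$$
For $h\in\mathcal G_r$, sparsity and (2.1) give $\|h\|_\infty\le C\sqrt s\|h\|_2+2$. Take this value for $H$ in (3.15), solve the resulting quadratic inequality, and use (2.1) again. This proves (3.12).

Let $t\ge C_2r^{1/\zeta}$ with $C_2$ large. We may assume $t\le C\sqrt s\,r$, since otherwise $\{0\}$ is a $t$-net. Fix $\Delta_0\in\mathcal D_r$. We bound the size of a $t$-separated subset of $\mathcal D_r$ lying within distance $2t$ of $\Delta_0$. Put
$$B=4t\sqrt s,\qquad H=\frac{\Lambda_{\min}t^2}{2^{\zeta+3}r}.$$
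For large $C_2$ we have $H\ge8$.

Each $\Delta$ in the subset satisfies $\|\Delta-\Delta_0\|_1\le B$. So $\Delta-\Delta_0$ is the mean of a random vector whose values are zero or $\pm B$ times a coordinate vector. Let $\bar\Delta$ be the average of $m$ independent copies, and set $e=(\Delta-\Delta_0-\bar\Delta)'Z$.

Then $|e|\le2BC_0$. Given $Z$, Hoeffding's inequality yields
$$\mathbb P(|e|>H/4)\le2\exp\{-mH^2/(32B^2C_0^2)\}.$$
Take $m=\lceil Cl\,B^2/H^2\rceil\le C's\,l\,(r/t)^2$. Some realization of $\bar\Delta$ then satisfies
$$\mathbb E[e^21\{|e|>H/4\}]\le\Lambda_{\min}t^2/100. \tag{3.16}$$
Assign such a realization to each $\Delta$. There are at most $(2p+1)^m$ possibilities.

Suppose that $\Delta_1$ and $\Delta_2$ receive the same realization, with errors $e_1$ and $e_2$. Let $d=h_1-h_2$ be the difference of corresponding members of $\mathcal G_r$. Then $|d|\le|e_1|+|e_2|+4$ and $\mathbb E\psi(d)\le2^{\zeta+1}r$.

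On the event $|d|>H$, we have $\max_i|e_i|\ge|d|/4$. By (3.16), this event contributes at most $0.32\Lambda_{\min}t^2$ to $\|d\|_2^2$. By (3.15), its complement contributes at most
$$(2^{\zeta+1}r)^{2/\zeta}+\Lambda_{\min}t^2/4\le\Lambda_{\min}t^2/2.$$
Assumption C now gives $\|\Delta_1-\Delta_2\|_2<t$. The separated subset therefore has at most $(2p+1)^m$ points.

Refining a $2t$-net to a $t$-net thus increases its log-cardinality by at most $Cs\,l\,(r/t)^2\log p$. Summing over the scales $t,2t,4t,\dots$ completes the proof. $\square$

## 4 Discussion and Future Work

Under Assumptions A–D and $p\ge s^3$, we have determined the minimax rate for the nonlinear part of the partially linear SVM for every Bernstein exponent. Its dependence on sparsity comes from the hinge-loss target itself, and persists when the covariates are independent and their law is known. General bounded designs add a second term, which dominates once $s$ exceeds the order $\sqrt{n/\log p}$.

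Several questions are not settled here. We have no matching upper bound for the Hölder classes in Theorem 1(ii). The design in Theorem 2 has atoms, and smoothness assumptions on the design may reduce the amplification. Our lower bounds do not cover $p<s^3$. Finally, the estimator in Theorem 3 knows $s$ and searches over supports, and we do not claim that a polynomial-time method attains $\delta_n^+$.

## References

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* 8.

Bartlett, P. L., Bousquet, O. and Mendelson, S. (2005). Local Rademacher complexities. *Ann. Statist.* 33.

Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. *Ann. Statist.* 39.

Chinot, G., Lecué, G. and Lerasle, M. (2020). Robust statistical learning with Lipschitz and convex loss functions. *Probab. Theory Related Fields* 176.

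Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* 45.

Dedieu, A. (2019). Improved error rates for sparse (group) learning with Lipschitz loss functions. arXiv:1910.08880.

Dembo, A., Kagan, A. and Shepp, L. A. (2001). Remarks on the maximum correlation coefficient. *Bernoulli* 7.

Madrid Padilla, O. H. and Chatterjee, S. (2022). Risk bounds for quantile trend filtering. *Biometrika* 109.

Müller, P. and van de Geer, S. (2015). The partial linear model in high dimensions. *Scand. J. Statist.* 42.

Peng, B., Wang, L. and Wu, Y. (2016). An error bound for $L_1$-norm support vector machine coefficients in ultra-high dimension. *J. Mach. Learn. Res.* 17.

Rudelson, M. and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.* 61.

Xia, Y., Hou, Y. and Lv, S. (2020). Learning rates for partially linear support vector machine in high dimensions. arXiv:2006.03288.

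Yu, Z., Levine, M. and Cheng, G. (2019). Minimax optimal estimation in partially linear additive models under high dimension. *Bernoulli* 25.
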